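# Which sequences can be observed when associated data are left truncated?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We ask which stationary sequences can be recorded when a stationary associated sequence is left truncated. A real function of a stationary irreducible finite Markov chain can be recorded exactly if and only if it has arbitrarily long runs of its largest value. This follows from a representation theorem for a class of regenerative sequences, whose construction leaves the lowest lifetimes unobserved. Under the usual identifiability conditions, the recorded laws are still dense among all stationary laws with values in the unit cube. If an item is observed with probability α, two successive observations have correlation at least −√(1−α), and this bound is attained.

**KEYWORDS** Association; Markov chain; random left truncation; regenerative sequence; stochastic order

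## 1. Introduction

Let $Y$ be a lifetime, $X$ a vector of covariates and $T$ an independent truncation variable. Under random left truncation, an item enters the sample only when $Y\ge T$. The statistician sees the retained items one after another, with no record of the gaps between them. For independent items, the estimation theory goes back to Lynden-Bell (1971) and Woodroofe (1985).

A family of random variables is *associated* if any two bounded nondecreasing functions of finitely many of them have nonnegative covariance (Esary, Proschan, and Walkup 1967). For associated and truncated data, Guessoum et al. (2012) studied the Lynden-Bell estimator, Guessoum and Hamrani (2017) kernel regression, and Guessoum and Tatachak (2020) the hazard rate.

Guessoum and Hamrani (2017, Section 2) state that the observed sequence is again associated, because subfamilies of associated families are associated. That property concerns deterministic index sets, whereas truncation selects indices according to the data. Section 4.1 gives a counterexample. It affects one step of their argument, and we do not claim that their rates are false. It does raise a question: **which sequences can be observed when an associated sequence is truncated?**

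It is known that conditioning can destroy association, while stronger properties survive it (Liggett 2006; Fallat et al. 2017). There are also sufficient conditions for a process to be associated, based on monotone kernels (Lindqvist 1988), log-convex renewal densities (Burton and Waymire 1986) or self-excitation (Kwieciński and Szekli 1996). Our problem is the inverse one. A sequence is prescribed, possibly with strong negative dependence, and we must make it associated by inserting unobserved items, without altering or reordering its terms. There is an analogy with the theorem of Friedman and Ornstein (1973) that ergodic transformations induce mixing ones, but we know of no earlier result on the problem for association.

We solve it for finite hidden Markov chains, for Markov chains on $[0,1]$ whose transition density is continuous and has a positive iterate, and for Gaussian copula sequences. For example, a stationary irreducible finite Markov chain can be observed if and only if its largest state can follow itself. The other transition probabilities play no role.

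Section 2 describes the model, Section 3 states the results and Section 4 gives examples. The proofs are in the appendix.

## 2. Model and notation

Let $V_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z$, be strictly stationary and associated. The case $d=0$, with no covariates, is allowed. Let $(T_i)$ be i.i.d. and independent of $(V_i)$. Write $F,G$ for the distribution functions of $Y_1,T_1$, and $a_F,b_F,a_G,b_G$ for the endpoints of their supports. Put
$$\alpha=\mathbb P(Y_1\ge T_1)>0,\qquad \mathbf P=\mathbb P(\,\cdot\mid Y_1\ge T_1).$$

Under $\mathbf P$, let $1=\kappa_1<\kappa_2<\cdots$ be the positive indices with $Y_i\ge T_i$. The *observed sequence* is $Z_j=V_{\kappa_j}$. It is well defined and stationary, by Poincaré recurrence and the invariance of induced measures. If $(V_i)$ is ergodic, its law gives the limiting frequency of each pattern in the sample. A stationary sequence is called **observable** if its law arises in this way from some such model.

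Vectors are ordered coordinatewise, and a set is *increasing* if its indicator is nondecreasing. We write $\lambda f=\int f\,d\lambda$, and $\lambda\preceq\lambda'$ if $\lambda f\le\lambda'f$ for all bounded nondecreasing $f$. Let $\mathcal S=[0,1]^{d+1}$. A *word* $W$ is a finite nonempty string of letters, and $|W|$ is its length.

## 3. Assumptions and main results

We begin with what survives truncation.

**Theorem 3.1:** *In every model of Section 2, the following hold.*

*(a) For all increasing Borel sets $A_1,\dots,A_n$,*
$$\mathbf P(Z_1\in A_1,\dots,Z_n\in A_n)\ge\alpha^{n-1}\prod_{j=1}^n\mathbf P(Z_1\in A_j).\tag{1}$$

*(b) If $\varphi$ is nondecreasing and $\varphi(Z_1)$ has finite positive variance, then*
$$\operatorname{corr}\big(\varphi(Z_1),\varphi(Z_2)\big)\ge-\sqrt{1-\alpha}.\tag{2}$$
*For every $\alpha\in(0,1)$, some model attains equality.*

The converse uses the following assumptions on a stationary sequence $Z$ and an associated probability law $\nu$ on $\mathcal S$.

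- **(W1)** $Z$ is the stationary version of a concatenation of i.i.d. copies of a word $W$ with letters in $\mathcal S$, where $\mathbb E|W|<\infty$.
- **(W2)** For each possible length $m$, the law of $W$ given $|W|=m$ is $\preceq\nu^{\otimes m}$.
- **(W3)** For some $k\ge1$ and $c>0$, we have $\mathbb P(W\in\cdot\,,|W|=k)\ge c\,\nu^{\otimes k}$ as measures.

**Remark 3.1:** If the letters have a largest value $q$, take $\nu=\delta_q$. Then (W2) is automatic, and (W3) says that some word $q\cdots q$ has positive probability. No moment of $|W|$ beyond the first is required.

**Theorem 3.2:** *Under (W1)–(W3), $Z$ is observable. The sequence $(V_i)$ can be chosen bounded, regenerative and ergodic, and $T_1$ uniform. In the model constructed, $a_F<a_G$.*

For three standard classes we obtain a complete answer.

**Theorem 3.3:** *Let $d=0$ and let $Z$ be stationary with values in $[0,1]$.*

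*(a) Suppose $Z_j$ is a function of the state at time $j$ of a stationary irreducible finite Markov chain, and let $q$ be its largest value. Then $Z$ is observable if and only if $\mathbb P(Z_1=\dots=Z_n=q)>0$ for every $n$.*

*(b) Suppose $Z$ is a Markov chain with a continuous transition density $p$ on $[0,1]^2$, some iterate of which is everywhere positive. Then $Z$ is observable if and only if $p(1,1)>0$.*

*(c) Suppose $Z_j=\Phi(N_j)$, where $(N_j)$ is a stationary Gaussian sequence with standard normal distribution function $\Phi$. Then $Z$ is observable if and only if it is itself associated.*

The exact construction hides the lifetimes below $a_G$. Estimation theory usually assumes $a_G<a_F$ and $b_G\le b_F$, together with fast covariance decay. These assumptions still allow any stationary law on the cube to be approximated.

**Theorem 3.4:** *Every stationary sequence with values in $\mathcal S$ is a limit, in finite-dimensional distributions, of observed sequences from models in which $(V_i)$ is associated, bounded and finitely dependent, $V_1$ has a density, $G$ is Lipschitz, $a_G<a_F$ and $b_G\le b_F$.*

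**Remark 3.2:** The constructions for Theorems 3.2 and 3.4 use small values of $\alpha$. By (2), this cannot be avoided in general.

Within the three classes of Theorem 3.3, the proof shows that observability is equivalent to the validity of (1) for some $\alpha>0$. This equivalence does not extend to all regenerative sequences.

**Proposition 3.5:** *There is a $\{0,1\}$-valued sequence that satisfies (W1), (W2) and, for some $\alpha>0$, all the inequalities (1), but is not observable.*

## 4. Examples

### 4.1. The extremal correlation

Let $(e_i)$ be i.i.d. Bernoulli variables with parameter $\theta\in(0,1)$. Put
$$Y_i=\max(2e_i,e_{i-1}),$$
and let $T_i$ be uniform on $[1/2,1]$. The sequence $(Y_i)$ is associated and 1-dependent. Exactly its zeros are lost, so $\alpha=1-(1-\theta)^2$.

The observed sequence is a Markov chain on $\{1,2\}$. A 1 is always followed by a 2, and a 2 is followed by a 2 with probability $\theta$. Its lag-one correlation is therefore $\theta-1=-\sqrt{1-\alpha}$.

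Table 1. Lag-one correlation of the observed sequence.

| $\alpha$ | 99% | 80% | 70% | 60% |
|---|---|---|---|---|
| Correlation | −0.100 | −0.447 | −0.548 | −0.632 |

To meet the usual support and continuity assumptions, add to $Y_i$ an independent uniform variable on $[0,\eta]$, and with probability $\eta$ draw $T_i$ uniformly from $[-2,-1]$ instead. Then $F$ is continuous, $G$ is Lipschitz, $a_G<a_F$ and $b_G\le b_F$. As $\eta\to0$, both $\alpha$ and the correlation tend to their previous values. Thus arbitrarily light truncation can destroy association under these assumptions.

### 4.2. Negatively dependent chains

Let $p(x,y)=1-\theta(2x-1)(2y-1)$ with $0<\theta\le1$. This chain is stochastically decreasing and has lag-one correlation $-\theta/3$. Its two-step density is positive. By Theorem 3.3(b), it is observable for every $\theta<1$ and not for $\theta=1$. In contrast, by Theorem 3.3(c), the copula sequence of a Gaussian AR(1) process is unobservable for every negative coefficient.

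## 5. Conclusion

Association of the population and association of the recorded sample are very different hypotheses. For finite hidden Markov samples, the first restricts only the runs of the largest value. An argument that applies association inequalities to the recorded sample must therefore assume the second hypothesis separately, or work with the original indices. We leave open the characterisation for arbitrary stationary sequences, and the exact characterisation when $\alpha$ is prescribed or $a_G<a_F$ is imposed.

## Appendix. Proofs

Association is preserved by independent products, nondecreasing maps and weak limits (Esary et al. 1967). We also use the following consequence of the conditional covariance formula (compare Liggett 1985, Proposition II.2.22).

**(M)** Let $\lambda$ be a random associated law. The mixture $\mathbb E\lambda$ is associated if $\operatorname{cov}(\lambda f,\lambda g)\ge0$ for all bounded nondecreasing $f,g$. In particular, this holds if the possible values of $\lambda$ are totally ordered by $\preceq$.

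### A.1. Proof of Theorem 3.1

(a) The family $(V_i,-T_i)_i$ is associated. The events $\{V_j\in A_j,\ Y_j\ge T_j\}$ are increasing in it and have probabilities $\alpha\mathbf P(Z_1\in A_j)$. On their intersection, $\kappa_j=j$ for $j\le n$. Bound the probability of the intersection below by the product and divide by $\alpha$.

(b) By approximation we may assume that $\varphi$ is bounded. Let $r=\sqrt{1-\alpha}$ and $S(s)=\mathbf P(\varphi(Z_1)>s)$. Write $S,S'$ for $S(s),S(s')$, and let $h(s,s')$ be the covariance of the indicators of $\{\varphi(Z_1)>s\}$ and $\{\varphi(Z_2)>s'\}$. By (a), and by passing to complements,
$$h(s,s')\ge-\min\{r^2SS',\,(1-S)(1-S')\}.$$
If $r=0$, Hoeffding's covariance identity gives the result. Otherwise put $u=(1-S)/(rS)$ where $S>0$, and define $u'$ likewise. Then
$$h\ge-r^2SS'\min(1,uu'),\qquad \min(S,S')-SS'=rSS'\min(u,u').$$
Hoeffding's identity yields
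$$\operatorname{cov}(\varphi(Z_1),\varphi(Z_2))+r\operatorname{Var}\varphi(Z_1)\ge r^2\iint SS'\,[\min(u,u')-\min(1,uu')]\,ds\,ds',$$
where the integral is over $0<S,S'<1$.

Let $B$ be a Brownian bridge. Set $b(u)=B(u)$ for $u\le1$ and $b(u)=-uB(1/u)$ for $u>1$. The covariance of $b(u)$ and $b(u')$ equals

- $\min(u,u')-uu'$ when $u,u'\le1$;
- $\min(u,u')-1$ when $u,u'>1$;
- $u-\min(1,uu')$ when $u\le1<u'$.

In each case this is the kernel in square brackets. The integral is therefore nonnegative, which proves (2). Section 4.1 gives equality. ∎

### A.2. Proof of Theorem 3.2

We write the words of $Z$ in order, separated by long strings of blanks. Short words are written contiguously, and runs of $\nu$-distributed letters offset their negative correlations. Long words are written slowly, at the positions that those letters occupy in an independent copy of the process under construction. Additional blank stretches offset the negative correlations of the long words.

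**Regrouping the words.** Fix $0<\gamma<c$. Let $N\ge1$ satisfy $\mathbb P(N>j)=\gamma^j(1+j)^{-2}$ for integers $j\ge0$. Put
$$\Lambda=kN,\qquad t=1/\mathbb E c^{-N}\in(0,1].$$
Join consecutive words into groups of i.i.d. sizes, independent of the words, where size $j$ has probability $tc^{-j}\mathbb P(N=j)$. The joined word has finite mean length and satisfies (W2). By (W3), its law is at least $t\,\mathbb E\nu^{\otimes\Lambda}$ as a measure. It can therefore be written as
$$t\,\mathbb E\nu^{\otimes\Lambda}+\sum_{m\ge1}p_mQ_m,\qquad Q_m\preceq\nu^{\otimes m},\qquad\sum_m mp_m<\infty,\tag{A1}$$
where $Q_m$ is a law on words of length $m$. The domination persists because we subtracted a multiple of $\nu^{\otimes m}$ itself.

Choose an integer $R\ge1$ with
$$\eta:=\sum_{m>R}mp_m\le t/48,$$
and put $\bar p=\sum_{m>R}p_m$, $t_R=t\,\mathbb P(\Lambda>R)$ and $\delta=t_R/6$. From now on, $\varepsilon\in(0,1/9]$ is a sufficiently small constant depending only on $k,\gamma,t,R$.

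**Notation.** Each letter in $\mathcal S$ now comes in a *plain* and a *marked* version. We use the product order, with marked above plain. We also add a *blank* $\mathbf 0$, smaller than every letter. The symbol $*$ denotes a marked letter drawn independently from $\nu$. Words drawn from $Q_m$ are plain.

For a random word $v$ and a law $\lambda$ on one-sided sequences, $v\lambda$ is the law of $v$ followed by an independent sequence with law $\lambda$. A statement holds *at horizon $n$* if it holds for the laws of the first $n$ symbols.

**The construction.** We define laws $D_\ell$, $0\le\ell\le\infty$, and write $\mu=D_0$. Let $\omega$ have law $\mathbf 0\mu$, and let $\sigma_1,\sigma_2,\dots$ be the successive positions of its marks, with value $\infty$ when no mark remains. Let $\xi\in\{0,1,\dots,\infty\}$ be an independent variable with
$$\mathbb P(\xi>j)=2\varepsilon\mathbb I_{\{j<R\}}+6\varepsilon\sum_{m>R}p_m\mathbb P(\sigma_m>j+1),\qquad j\ge0.\tag{A2}$$
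Set
$$D_\ell=\mathbf 0\,\mathbb ED_{\max(\ell-1,\xi)},\qquad 1\le\ell\le\infty.\tag{A3}$$
Thus $D_\ell=\mathbf 0^\ell C_\ell$ for finite $\ell$, where $C_\ell$ is a mixture of the laws $D_j$.

For $m>R$, put $K_m=\mathbb ED_{\sigma_m}$. To define $S_m$, draw $\sigma=(\sigma_1,\dots,\sigma_m)$, then a sequence with law $D_{\sigma_m}$, and write an independent word with law $Q_m$ at the positions $\sigma$, omitting any infinite position. Finally, require
$$\mu=(1-\varepsilon-2\varepsilon\bar p)\,\mathbf 0\mu+\varepsilon t\,{*}^{\Lambda}\mu+\varepsilon\sum_{m\le R}p_mQ_m\mu+\varepsilon\sum_{m>R}p_m(S_m+2K_m).\tag{A4}$$

These equations define the laws by induction on the horizon. The laws at horizon $n$ determine the first $n+1$ symbols of $\omega$ in law, and hence the law of $\xi\wedge n$. Since $D_j$ is entirely blank at horizon $n$ for $j\ge n$, (A3) then determines each $D_\ell$ with $\ell\ge1$ at horizon $n+1$. This in turn determines $S_m$, $K_m$ and $\mu$ at that horizon. The resulting finite-dimensional laws are consistent.

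Let $\beta_\ell$ be the time taken to reach zero by a counter that starts at $\ell$ and moves by $x\mapsto\max(x-1,\xi_i)$, with i.i.d. copies $\xi_i$ of $\xi$. Then $D_\ell=\mathbf 0^{\beta_\ell}\mu$. So (A4) describes $\mu$ as a concatenation of i.i.d. *blocks*, which at this stage might be infinite. We call the blocks $*^\Lambda$ *runs*. Marks occur only in runs.

**Lemma A.1:** *The blocks have finite mean length, and every $\sigma_m$ is almost surely finite.*

*Proof:* Let $\tau$ be the position at which the first run ends under $\mu$, and put $x_n=\varepsilon\mathbb E(\tau\wedge n)$. The variable $\sigma_m-1$ is dominated by a sum of $m$ copies of $\tau$. Hence $\mathbb E((\sigma_m-1)\wedge n)\le mx_n/\varepsilon$.

Suppose that $x_n\le3/t$. Then (A2) gives
$$\mathbb E(\xi\wedge n)\le2\varepsilon R+6\eta x_n\le1/2.$$
Since $\max(x-1,\xi)\le x-1+\xi$ for $x\ge1$,
$$\beta_\ell\wedge n\le\ell\wedge n+\sum_{i\le\beta_\ell\wedge n}(\xi_i\wedge n).$$
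Wald's identity gives $\mathbb E(\beta_\ell\wedge n)\le2(\ell\wedge n)$. By (A4), the block length capped at $n$ therefore has mean at most
$$1+\varepsilon(\mathbb E\Lambda+R+6)+6\eta x_n\le2.$$
The number of blocks up to and including the first run has mean $1/(\varepsilon t)$. A second use of Wald's identity gives $x_n\le2/t$, and so $x_{n+1}\le x_n+\varepsilon\le3/t$.

As $x_0=0$, these bounds hold for every $n$. Let $n\to\infty$. ∎

For $s\ge0$, let $H_s$ be the law $*^{\Lambda-s}\mu$ with $\Lambda$ conditioned on $\Lambda\ge s$. With $b_s=\mathbb P(\Lambda=s\mid\Lambda\ge s)<1$, we have
$$H_s=b_s\mu+(1-b_s)\,{*}H_{s+1}.\tag{A5}$$
Put $\Theta=*^{R+1}H_{R+1}$. Let $\Lambda'$ equal $\Lambda$ with probability $t$, equal $m$ with probability $p_m$ for $m\le R$, and equal 1 with the remaining probability $\bar p$.

The next lemma is a discrete embedding argument in the spirit of Rost (1971). It uses convolution-stable tails of the type studied by Chover, Ney, and Wainger (1973).

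**Lemma A.2:** *Suppose that, at some horizon,*
$$\mu\preceq(1-\varepsilon)\,\mathbf 0\mu+\varepsilon\,{*}^{\Lambda'}\mu.\tag{A6}$$
*Then, at that horizon, $\mu\preceq H_s$ for all $s\ge0$, and*
$$\mathbf 0\mu\preceq\frac{1}{1+\delta}\,\mathbf 0^\ell\mu+\frac{\delta}{1+\delta}\,\Theta,\qquad1\le\ell\le R.\tag{A7}$$

*Proof:* Let $J,M$ be nonnegative integer variables with $\mathbb EM<\infty$, and put $B(j)=\mathbb P(M>j)$. We first show that $*^J\mu\preceq *^M\mu$, provided that
$$\mathbb P(J>j)+\varepsilon\sum_{i=0}^{j-1}B(i)\,\mathbb P(\Lambda'>j-i)\le B(j)\quad\text{whenever }B(j)<1.\tag{A8}$$

Let $\Gamma$ equal 1 with probability $1-\varepsilon$ and $\Lambda'$ otherwise. Define recursively
$$z_j=\mathbb P(J=j)-\mathbb P(M=j)+\sum_{i=0}^{j-1}z_i\,\mathbb P(\Gamma=j-i).$$
Summing these equations up to $j$ gives
$$z_j=B(j)-\mathbb P(J>j)-\varepsilon\sum_{i=0}^{j-1}z_i\,\mathbb P(\Lambda'>j-i).$$
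By induction, $0\le z_j\le B(j)$. For the lower bound, use the first formula when $B(j)=1$, and the second with (A8) otherwise. In particular, $\sum z_j<\infty$.

For bounded nondecreasing $f$ at the given horizon, put $\phi(j)=(*^j\mu)f$. By (A6), $\phi(j)\le\mathbb E\phi(j+\Gamma)$. Multiplying the first formula by $\phi(j)$ and summing gives
$$\mathbb E\phi(M)-\mathbb E\phi(J)=\sum_jz_j\,[\mathbb E\phi(j+\Gamma)-\phi(j)]\ge0,$$
as claimed.

The tail $A(j)=\mathbb P(\Lambda>j)$ lies between two positive multiples of $\gamma^{j/k}(1+j)^{-2}$. So there is $C=C(k,\gamma,R)$ such that, for all $j\ge0$,
$$\sum_{i=0}^jA(i)A(j-i)\le CA(j),\qquad\mathbb P(\Lambda'>j)\le CA(j),\qquad A(j)\le CA(j+R).\tag{A9}$$

Take $J=0$, and let $M$ be $\Lambda-s$ given $\Lambda\ge s$. Then $B(j)=A(s+j)/\mathbb P(\Lambda\ge s)$, and the left side of (A8) is at most $C^2\varepsilon B(j)$, uniformly in $s$. Hence $\mu\preceq H_s$.

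Next, iterating (A6) gives
$$\mathbf 0\mu\preceq(1-\varepsilon)^{\ell-1}\mathbf 0^\ell\mu+\sum_{i=1}^{\ell-1}\varepsilon(1-\varepsilon)^{i-1}\,{*}^{i+\Lambda'}\mu.$$
Put $\delta'=\delta/(1+\delta)$ and take $R\varepsilon\le\delta'$. Keep weight $1-\delta'$ on $\mathbf 0^\ell\mu$ and move its remaining weight to the larger law $*^\ell\mu$. This gives
$$\mathbf 0\mu\preceq(1-\delta')\,\mathbf 0^\ell\mu+\delta'\,{*}^J\mu,$$
where $\mathbb P(J>j)\le(R\varepsilon/\delta')\,\mathbb P(\Lambda'>j-R)$ for $j\ge R$.

Let $M$ be $\Lambda$ given $\Lambda>R$, so that $*^M\mu=\Theta$. We always have $B(j)\le A(j)/A(R)$. When $B(j)<1$, equality holds and $j>R$. Thus (A9) implies (A8) for small $\varepsilon$, and (A7) follows. ∎

**Lemma A.3:** *The law $\mu$ is associated.*

*Proof:* We prove by induction on the horizon that

- (i) $D_\ell$ is nonincreasing in $\ell\ge0$;
- (ii) $\mu\preceq H_s$ for all $s$;
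- (iii) all the laws $D_\ell$ and $H_s$ are associated.

Horizon zero is trivial. Assume (i)–(iii) at horizon $n$, and work at horizon $n+1$.

*Step 1: the blank stretches.* By (A3), (M) and the induction hypothesis, the laws $D_\ell$ with $\ell\ge1$ are associated and nonincreasing in $\ell$. Moreover, $D_{j+1}\preceq\mathbf 0D_j$ for $j\ge0$. The components of (A4) therefore satisfy
$$*^\Lambda\mu={*}H_1\succeq\mathbf 0D_0,\qquad Q_m\mu\succeq\mathbf 0^m\mu\succeq\mathbf 0D_R\quad(m\le R),$$
$$S_m\succeq K_m=\mathbf 0\,\mathbb ED_{\max(\sigma_m-1,\xi)}\quad(m>R).$$
Hence $\mu\succeq\mathbf 0\,\mathbb ED_\zeta$ for a variable $\zeta$ with
$$\mathbb P(\zeta>j)\le\varepsilon\mathbb I_{\{j<R\}}+3\varepsilon\sum_{m>R}p_m\mathbb P(\sigma_m>j+1)+3\varepsilon\mathbb P(\xi>j)\le\mathbb P(\xi>j).$$
It follows that $\mu\succeq\mathbf 0\,\mathbb ED_\xi=D_1$, which completes (i).

*Step 2: the long words.* Let $f,g$ be bounded nondecreasing functions of the first $n+1$ symbols, normalised so that $(\mathbf 0\mu)f=(\mathbf 0\mu)g=0$. For $\ell\ge1$, put $\psi_f(\ell)=-D_\ell f$. This function is nonnegative, nondecreasing, and constant for $\ell\ge n+1$.

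Fix $m>R$, and write
$$L=\sigma_m,\qquad e_m=\mathbb E[\psi_f(L)\psi_g(L)]\ge0.$$
The law $S_m$ is a mixture of laws $\lambda_{\sigma,w}$. Under $\lambda_{\sigma,w}$, the fixed word $w$ occupies the positions $\sigma$, the other positions up to $L$ are blank, and the continuation has law $C_L$. Each such law is associated by (M) and the induction hypothesis. Also,
$$a_f:=\lambda_{\sigma,w}f+\psi_f(L)\ge0.$$

We claim that
$$\mathbb E[\lambda_{\sigma,w}f\mid\sigma]\le\mathbb E[f(\omega)\mid\sigma].\tag{A10}$$
In $\omega$, condition on $\sigma$ and on the number $s$ of letters that the run covering $L$ has produced up to and including $L$. The first $m$ marked letters then have law $\nu^{\otimes m}$. The sequence after $L$ is independent of them and has law $H_s$. Now $Q_m\preceq\nu^{\otimes m}$, every symbol dominates the blank, and $C_L\preceq\mu\preceq H_s$ at horizon $n$. This proves (A10).

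Increasing $\omega$ can only add marks, so $\psi_g(L)$ is a nonincreasing function of the first $n+1$ symbols of $\omega$. Their law $\mathbf 0\mu$ is associated by the induction hypothesis. Since $\mathbb Ef(\omega)=0$, we obtain $\mathbb E[f(\omega)\psi_g(L)]\le0$. Together with (A10), this gives $\mathbb E[a_f\psi_g(L)]\le e_m$. The same holds with $f$ and $g$ exchanged. As $a_fa_g\ge0$,
$$\mathbb E[(\lambda_{\sigma,w}f)(\lambda_{\sigma,w}g)]=\mathbb E[(a_f-\psi_f(L))(a_g-\psi_g(L))]\ge-e_m.\tag{A11}$$
We also have
$$-\mathbb E\psi_f(L)=K_mf\le S_mf\le0.\tag{A12}$$

*Step 3: the short words.* By (A12), $K_m\preceq S_m\preceq\mathbf 0\mu$. Since also $Q_m\mu\preceq *^m\mu$ and $\mathbf 0\mu\preceq{*}\mu$, equation (A4) implies (A6). Lemma A.2 now gives (ii), and (A5) gives
$$\mu\preceq H_s\preceq{*}H_{s+1}.\tag{A13}$$
Consequently $*^\ell\mu\preceq\Theta$ for $1\le\ell\le R$, and $U_f:=\Theta f\ge0$.

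Consider a block $w$ that is either a run of length at most $R$ or a word drawn from $Q_m$ with $m\le R$. Put $x=(w\mu)f$ and $y=(w\mu)g$, evaluated for the realised word. By (A7), $x\ge-\delta U_f$ and $y\ge-\delta U_g$ for every $w$. Given the type and length of the block, the means of $x$ and $y$ are at most $U_f$ and $U_g$. Expanding $(x+\delta U_f)(y+\delta U_g)\ge0$ gives
$$\mathbb E[xy]\ge-(2\delta+\delta^2)U_fU_g\ge-\tfrac12t_RU_fU_g.\tag{A14}$$

*Step 4: the covariance.* By (A4), $\mu=\mathbb E\lambda$, where the random law $\lambda$ is

- $\Theta$, with probability $\varepsilon t_R$;
- one of the laws $w\mu$ of Step 3, with total probability at most $\varepsilon(1-t_R)$;
- one of the laws $\lambda_{\sigma,w}$, with probability $\varepsilon p_m$ for each $m>R$;
- $D_{\sigma_m}$, with probability $2\varepsilon p_m$ for each $m>R$;
- $\mathbf 0\mu$ otherwise.

All these laws are associated at horizon $n+1$. By (A11) and (A14),
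$$\mathbb E[(\lambda f)(\lambda g)]\ge\varepsilon\Big(\tfrac12t_RU_fU_g+\sum_{m>R}p_me_m\Big).$$

Write $\mu f=\varepsilon(P_f-N_f)$, where $\varepsilon P_f$ is the contribution of the first two kinds of law. Step 3 and (A12) give
$$0\le(t_R-\delta)U_f\le P_f\le U_f,\qquad0\le N_f\le3\sum_{m>R}p_m\mathbb E\psi_f(\sigma_m).$$
Apply Chebyshev's inequality for the nondecreasing functions $\psi_f,\psi_g$ to the subprobability measure $\sum_{m>R}p_m\mathbb P(\sigma_m\in\cdot)$. It follows that
$$(\mu f)(\mu g)\le\varepsilon^2(P_fP_g+N_fN_g)\le\varepsilon^2\Big(U_fU_g+9\sum_{m>R}p_me_m\Big).$$
For $\varepsilon\le\min(t_R/2,1/9)$, we conclude that $\operatorname{cov}(\lambda f,\lambda g)\ge0$. By (M), $\mu$ is associated at horizon $n+1$.

Finally, (A5) and (A13) express $H_s$ as a mixture of two ordered associated laws. This completes (iii). No restriction on $\varepsilon$ depended on $n$. ∎

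**End of the proof of Theorem 3.2.** The blocks have finite mean length, and length one has positive probability. By the renewal theorem, the shifts of $\mu$ converge in finite-dimensional distributions to a stationary ergodic regenerative law. It is associated by Lemma A.3. Extend it to $\mathbb Z$.

Erase the marks, and replace each blank by an independent uniform point of $[-3,-2]^{d+1}$. This is a nondecreasing function of the sequence and of independent uniform variables, so the resulting $(V_i)$ is associated. Let $T_i$ be uniform on $[-1,0]$. Then exactly the blanks are truncated.

By (A4), the letters of a block that is not entirely blank form a word with law (A1). After the block covering index 1, the observed sequence is therefore a concatenation of i.i.d. copies of $W$. Its averages of bounded local functions converge almost surely to their expectations under the law of $Z$. Since the observed sequence is stationary, taking expectations shows that it has the law of $Z$. ∎

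### A.3. Proof of Theorem 3.3

(a) Necessity follows from (1) with $A_j=[q,\infty)$. Conversely, a run of $q$ longer than the number of hidden states yields a cycle $s_1\to\dots\to s_k\to s_1$ of positive probability, through distinct states that all have value $q$. Cut the sequence at the visits to $s_1$. Then (W1)–(W3) hold with $\nu=\delta_q$.

(b) The stationary law is unique and has a continuous positive density $\pi$. Apply (1) with $A_1=A_2=(1-h,\infty)$, divide by $h^2$ and let $h\to0$. This gives $p(1,1)\ge\alpha\pi(1)>0$.

For the converse, we first note a domination property. A law on $[0,1]^k$ with density at most $C$ is $\preceq\nu^{\otimes k}$, where $\nu$ is uniform on $[1-1/M,1]$ and $M\ge2kC$ is an integer. Indeed, let $A$ be increasing, with Lebesgue measure $|A|$. If $A$ contains $(1-1/M,\dots,1-1/M)$, then $\nu^{\otimes k}(A)=1$. Otherwise $M|A|\le k$. As $\nu^{\otimes k}$ dominates the coordinatewise maximum of $M$ independent uniform points,
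$$\nu^{\otimes k}(A)\ge1-e^{-M|A|}\ge M|A|/(2k)\ge C|A|.$$

We now use the splitting method of Athreya and Ney (1978) and Nummelin (1978). Choose $I=[1-h,1]$ with $p\ge c_0>0$ on $I^2$. Choose $r$ such that the $r$-step kernel $P^r$ has a positive density. Divide time into segments of length $k=r+1$.

After a segment with first letter $x$ and last letter $y$, toss a coin with success probability
$$\theta(x,y)=c_1\mathbb I_I(y)/P^r(x,I),$$
where $c_1>0$ is small enough that $\theta\le c_0h/2\le1/2$. On success, draw the next letter uniformly from $I$. On failure, draw it from the density $(p(y,\cdot)-\theta h^{-1}\mathbb I_I)/(1-\theta)$. This preserves the transition law.

Given the whole past up to the first letter of a segment, its coin succeeds with probability $c_1$. The coins are therefore i.i.d., and later coins are independent of earlier segments and coins. Cutting after each success gives i.i.d. words of mean length $k/c_1$, so (W1) holds.

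Given the length of its word and the preceding segments, each segment has density at most
$$C=\max(h^{-1},2\|p\|_\infty)\,\|p\|_\infty^r/c_1.$$
Take $M\ge\max(2kC,1/h)$. Applying the domination property segment by segment, starting from the last, gives (W2). The words consisting of one segment have subprobability density at least $h^{-1}c_0^rc_1$ on $I^k$, which gives (W3). Theorem 3.2 applies.

(c) An associated $Z$ is observable with no truncation. Conversely, suppose that $Z$ is observable. By (1),
$$\mathbb P(N_1>u,\ N_{1+j}>u)\ge\alpha^j(1-\Phi(u))^2.$$
If the correlation $\rho$ at lag $j$ were negative, then for $u>0$ the left side would be at most $\mathbb P(N_1+N_{1+j}>2u)\le e^{-u^2/(1+\rho)}$, or zero when $\rho=-1$. This is impossible as $u\to\infty$. All correlations are thus nonnegative, and Gaussian families with nonnegative correlations are associated (Pitt 1982). ∎

### A.4. Proof of Theorem 3.4

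We superpose independent patterns, a standard source of association (compare Forsström, Gantert, and Steif 2024). Fix $n$ and $0<\varepsilon<1/4$. Let $(w_j)_{j\in\mathbb Z}$ be i.i.d. words of length $n$ such that

- with probability $1-\varepsilon$, all coordinates equal $-1$;
- with probability $\varepsilon^2$, all coordinates equal $1$;
- otherwise, $w_j$ is a copy of $(Z_1,\dots,Z_n)$.

Two nonempty proper increasing subsets of $[-1,1]^{n(d+1)}$ both contain the largest point and omit the smallest. Each has probability at most $\varepsilon$, and their intersection has probability at least $\varepsilon^2$. So $w_j$ is associated.

With independent $U_i$ uniform on $\mathcal S$, put
$$V_i=\max_{1\le l\le n}w_{i-l}(l)+\varepsilon U_i,$$
where the maximum is coordinatewise. This sequence is stationary, associated, bounded and $n$-dependent, and $V_1$ has a density. Let $T_i$ be uniform on $[-3,-2]$ with probability $\varepsilon^2$, and uniform on $[-1/2,0]$ otherwise. The conditions on $F$ and $G$ hold.

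A site covered by a word of the second or third kind is always observed. Any other site is observed with probability $\varepsilon^2$. Hence $\alpha=n\varepsilon+O(\varepsilon^2)$ for fixed $n$.

Fix $m\le n$. For $1\le l\le n-m+1$, consider the event that $w_{1-l}$ is of the third kind and all other $w_j$ with $|j|\le n$ are of the first. These events are disjoint, and each has probability $\varepsilon+O(\varepsilon^2)$. On each of them, the first $m$ observations lie within $\varepsilon$, coordinatewise, of a copy of $(Z_1,\dots,Z_m)$. Their total $\mathbf P$-probability tends to $(n-m+1)/n$ as $\varepsilon\to0$. Let $n\to\infty$, with $\varepsilon=\varepsilon_n$ sufficiently small. ∎

### A.5. Proof of Proposition 3.5

With probability $2^{-m}$, $m\ge1$, let $W$ consist of $m$ ones followed by $m^2$ zeros. Then (W1) holds, and (W2) holds with $\nu=\delta_1$. The stationary probability of $n$ consecutive ones is
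$$\frac1{\mathbb E|W|}\sum_{m\ge n}(m-n+1)2^{-m}=\frac{2^{2-n}}{\mathbb E|W|}.\tag{A15}$$
This implies (1) for sufficiently small $\alpha$.

Suppose that $Z$ is observable. The indicators $J_i=\mathbb I_{\{Y_i\ge1,\ Y_i\ge T_i\}}$ are associated and have a common mean $\rho>0$. Put $E_n=\{J_1=\dots=J_n=1\}$ and $\Sigma_n=\sum_{i=n+1}^{n+n^2}J_i$. Association gives
$$\mathbb P(E_n)\ge\rho^n,\qquad\mathbb E[\Sigma_n\mid E_n]\ge\rho n^2.$$

On $E_n$, the observed sequence begins with $M\ge n$ ones, followed by at least $n^2$ zeros. Hence $\Sigma_n\le M$. Choose an integer $K$ with $2^{-K}<\rho$. By (A15),
$$\mathbb E[\Sigma_n\mid E_n]\le Kn+4n^22^{-Kn}\rho^{-n}=O(n),$$
which contradicts the lower bound. ∎
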